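# Relaxed Linearized Augmented Lagrangian Methods Beyond Least Squares: The Sharp Threshold 4/3

Claude

*Autonomous unpublished manuscript*

**Abstract.** The relaxed linearized augmented Lagrangian method (LALM) of Nien and Fessler was derived for X-ray computed tomography (CT) with a quadratic data-fidelity term. Its final form uses that term only through gradients, so it can be run on any smooth convex loss, although it is then no longer an augmented Lagrangian method. This paper determines when doing so works. With a penalty parameter decreasing as $c/(\alpha k)$, $c>1$, the cost converges to its minimum for every smooth convex loss and every convex proximal term if and only if the relaxation parameter $\alpha\in[1,2)$ is at most $4/3$. The last iterate then has error $O(k^{-q})$ with $q=\min\{2,2(c-1)/3\}$, and this exponent is exact for $c\ge5/2$. For $c=4$, over-relaxation gives exactly an $\alpha$-fold asymptotic speed-up. At $\alpha=4/3$, with a warm start and tail averaging, the leading constant can be made arbitrarily close to the lower bound for all first-order methods.

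**Index Terms:** augmented Lagrangian, relaxation, continuation, composite optimization, computed tomography.

## I. Introduction

Statistical image reconstruction minimizes the sum of a data-fidelity term and a regularizer, often under constraints. In X-ray CT each gradient costs a forward and a back-projection, so even a constant factor in the iteration count matters.

The standard fast method for such problems is FISTA [3]. If the gradient is $L_0$-Lipschitz and the start is at distance $R$ from a minimizer, its error after $k$ iterations is at most about $2L_0R^2/k^2$. Wang and Peypouquet [5] proved the same bound for a method from [4] that evaluates gradients only at proximal outputs; see also [8]. OptISTA [6] fixes the number of iterations in advance and lowers the constant from $2$ to $1$, which is optimal [6], [7].

Nien and Fessler took a different route. For a quadratic loss, they reduced LALM to an iteration that feeds a running average of gradients to a proximal step [1]. They then added over-relaxation through a redundant constraint [2]. With $\alpha\approx2$ and a decreasing penalty parameter (continuation), they observed a two-fold speed-up. Their theorem is an ergodic $O(1/k)$ bound for a fixed penalty.

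The simplified iteration contains neither the system matrix nor the split variable. **Does it need the loss to be quadratic at all?** For other losses it is not an alternating direction method of multipliers, so that theory and its accelerated variants, such as [9], do not apply. It also differs from the methods in [3]–[6]: its gradient average never sees the proximal term, and its proximal step size grows without bound. Averaged-gradient proximal methods are studied in stochastic optimization [10], but we know of no accelerated rate for them on general composite convex problems.

This paper answers the question with a sharp threshold, $\alpha=4/3$. The closest work is by Pasechnyuk-Vilensky and Takáč [11]. Building on the cycles of [12], they found a "half-step wall" for unconstrained momentum methods with constant coefficients on strongly convex functions: acceleration requires a limiting extrapolation parameter of at least $1/2$. Without a proximal term, the corresponding parameter of relaxed LALM tends to $(2-\alpha)/\alpha$, so their wall points to $4/3$. Our main result is that an arbitrary proximal term, applied with unbounded step sizes, does not lower this threshold, and that the threshold itself is admissible. Our lower bounds adapt the spiral constructions of [11] to vanishing damping.

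Section II states the results, Section III applies them to CT cost functions, and Section IV concludes. All proofs are in the supplementary material that follows.

## II. Relaxed LALM with a general smooth loss

### A. Preliminaries

We minimize $F\triangleq L+\phi$ over a real Hilbert space and assume that a minimizer $\hat x$ exists. The function $\phi$ is closed, proper and convex. The loss $L$ is convex and differentiable, and

$$L(x')\le L(x)+\langle\nabla L(x),x'-x\rangle+\tfrac{\ell}{2}\|x'-x\|_D^2\quad\text{for all }x,x',\tag{1}$$

where $D$ is positive definite and boundedly invertible, and $\ell\ge1$. The usual majorization condition is $\ell=1$.

Starting from $g_1=\nabla L(x_0)$ and $h_1=Dx_0-\nabla L(x_0)$, relaxed LALM [2, Eqn. 33] with no separate smooth regularizer is

$$\begin{cases}
x_k=\arg\min_x\big\{\phi(x)+\tfrac{\rho_k}{2}\|x-D^{-1}(h_k-(\rho_k^{-1}-1)g_k)\|_D^2\big\}\\[2pt]
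g_{k+1}=g_k+\tfrac{\alpha\rho_k}{1+\rho_k}\big(\nabla L(x_k)-g_k\big)\\[2pt]
h_{k+1}=h_k+\alpha\big(Dx_k-\nabla L(x_k)-h_k\big).
\end{cases}\tag{2}$$

Throughout, $1\le\alpha<2$, and the positive continuation sequence satisfies

$$\rho_k^{-1}=\tfrac{\alpha}{c}\,k+c_0+O(1/k)\tag{3}$$

for constants $c>1$ and $c_0$. The sequence in [2] has $c=\pi$. We write

$$R\triangleq\|x_0-\hat x\|_D,\qquad q\triangleq\min\{2,\tfrac23(c-1)\}.$$

We call $(\alpha,\ell)$ *admissible* if either $\alpha=\ell=1$, or

$$1<\alpha\le\tfrac43\quad\text{and}\quad\ell\,\alpha(2-\alpha)<1.\tag{4}$$

In particular, $(\alpha,1)$ is admissible for every $\alpha\in[1,4/3]$.

### B. Convergence with moderate over-relaxation

**Theorem 1.** *Let $(\alpha,\ell)$ be admissible. There is a constant $C$, depending only on $\alpha$, $\ell$ and $(\rho_k)$, such that*

$$F(x_k)-F(\hat x)\le CR^2/k^{q}\qquad\text{for all }k\ge1.$$

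*Proof.* See Section S-I.B.

The bound holds for the proximal output itself, with no averaging. The next theorem shows what is gained by increasing $\alpha$.

**Theorem 2.** *Let $(\alpha,\ell)$ be admissible, $c\ge4$ and $0<\delta<1$. There are $K$ and $C_\delta$, depending only on $\delta$, $\alpha$, $\ell$ and $(\rho_k)$, such that for all $k\ge K$,*

$$\frac1{\lceil\delta k\rceil}\sum_{j=k+1}^{k+\lceil\delta k\rceil}\big(F(x_j)-F(\hat x)\big)\le\frac1{k^2}\Big[\Big(\frac{c-2}{\alpha^2}+\delta\Big)R^2+C_\delta\big(F(x_0)-F(\hat x)\big)\Big].\tag{5}$$

*For $c=4$, the coefficient $2/\alpha^2$ cannot be decreased.*

*Proof.* See Section S-I.B.

A fixed number of proximal gradient steps makes the last term of (5) as small as desired. At $\alpha=4/3$, condition (4) allows any $\ell<9/8$, while $2/\alpha^2=9/8$. This gives the following.

**Corollary 1.** *Let $\nabla L$ be $L_0$-Lipschitz and $\varepsilon>0$. There are $N$, $\delta$ and $\ell<9/8$, depending only on $\varepsilon$, with the following property. From $x_{\rm init}$, take $N$ proximal gradient steps of size $1/L_0$. Then run (2) with*

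$$\alpha=\tfrac43,\qquad\rho_k=\tfrac3{k+2},\qquad D=\tfrac{L_0}{\ell}I,$$

*and output the mean of the iterates in the latest complete window of (5). After $n\ge n_0(\varepsilon)$ gradient evaluations in total, the error is at most $(1+\varepsilon)L_0\|x_{\rm init}-\hat x\|^2/n^2$.*

*Proof.* See Section S-I.B.

No first-order method has a dimension-free leading constant below $1$, even when $\phi=0$ [7].

### C. Limits of relaxation and continuation

In the next two theorems, $\phi=0$, $D=I$ and $\ell=1$.

**Theorem 3.** *Let $4/3<\alpha<2$. For every sequence (3), there are a loss $L$ on $\mathbb R^3$ with a minimizer, and a start $x_0$, such that $F(x_k)-F(\hat x)$ grows exponentially.*

**Theorem 4.** *Let $1\le\alpha\le4/3$, $5/2\le c<4$ and $q'>q$. For every sequence (3), there are a loss $L$ on a separable Hilbert space with a minimizer, and a start $x_0$, such that $k^{q'}(F(x_k)-F(\hat x))\to\infty$.*

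*Proofs.* See Section S-II.

Thus, with the continuation sequence of [2], the worst-case exponent on general smooth losses is exactly $2(\pi-1)/3\approx1.43$ when $\alpha\le4/3$. For larger $\alpha$ the method can diverge.

## III. X-ray CT image reconstruction

Let $\phi$ be the indicator function of a box $\Omega$, and let $\psi$ be a smooth convex edge-preserving regularizer with a constant majorizing matrix $D_\psi$. In [2], $\psi$ is kept outside the gradient average. It contributes a term $\|x_0-\hat x\|_{D_\psi}^2/(2k)$ to the error bound, which neither $\alpha$ nor $\rho$ reduces. Theorem 1 allows $\psi$ to be moved inside:

$$L(x)=\tfrac12\|\mathbf y-\mathbf Ax\|_{\mathbf W}^2+\psi(x),\qquad D=\mathsf{diag}\{\mathbf A'\mathbf W\mathbf A\mathbf 1\}+D_\psi.$$

Here $\mathbf A$ is the nonnegative projection matrix, $\mathbf y$ the sinogram and $\mathbf W$ the diagonal weighting matrix. With $\alpha=4/3$ and $\rho_k=3/(k+2)$, the whole cost converges at rate $O(1/k^2)$, using one projection pair per iteration.

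The data term may also be the transmission Poisson negative log-likelihood $\sum_i(I_ie^{-[\mathbf Ax]_i}+Y_i[\mathbf Ax]_i)$, with incident counts $I_i$ and measured counts $Y_i$. Extend each summand quadratically to negative arguments and take $\mathbf W=\mathsf{diag}\{I_i\}$ in $D$. If $\Omega$ enforces nonnegativity and $x_0\in\Omega$, the algorithm never evaluates the extension.

## IV. Discussion and conclusions

Relaxed LALM is an accelerated proximal method for general smooth convex losses, provided that $\alpha\le4/3$ and $c\ge4$. At the corner of this range it comes arbitrarily close to the optimal leading constant. Theorem 3 does not conflict with the use of $\alpha\approx2$ in [2], where the loss is quadratic.

Our constants are dimension-free but, apart from the leading one in (5), are not computed. The analysis uses exact gradients and does not cover ordered subsets. We report no experiments.

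---

# Supplementary material

## S-I. Convergence rate analysis

The proof combines an energy with a position–momentum term, as in the analysis of Nesterov's differential equation [13]. The exponent $q$ is the one found in [14], [15] for the damping $(c-1)/t$. A term like $J_k$ below appears in [5]. The new step is the energy for $\alpha>1$, which tests the recursion against a filtered velocity, in the spirit of Zames–Falb multipliers [16].

### A. Preliminaries

**Normalization.** A linear change of variables gives $D=I$. Next, translate $\hat x$ to the origin and move the linear function $\langle\nabla L(\hat x),\cdot\rangle$ from $L$ to $\phi$. Iteration (2) is preserved when $g_k$ is replaced by $g_k-\nabla L(\hat x)$ and $h_k$ by $h_k-\hat x+\nabla L(\hat x)$. We may therefore assume that $L,\phi\ge0$ and $L(0)=\phi(0)=0$. In particular, $\|\nabla L\|^2\le2\ell L$.

Write $\Delta X_k=X_{k+1}-X_k$, and let $F_k,L_k,\phi_k$ be the values at $x_k$. Define

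$$a=\alpha-1,\qquad\tau_k=1/\rho_k,\qquad\theta_k=\alpha/(\tau_k+1),$$
$$\zeta_k=\nabla L(x_k),\quad v_k=\Delta x_k,\quad e_k=\Delta\zeta_k,\quad m_k=x_k-\zeta_k-h_k,\quad z_k=v_k-\alpha m_k.$$

For $k\ge1$, iteration (2) gives $p_k\in\partial\phi(x_k)$ with

$$\tau_kp_k+\zeta_k+(\tau_k-1)g_k+m_k=0,\qquad\Delta h_k=\alpha m_k,\qquad m_{k+1}=v_k-e_k-am_k.\tag{S1}$$

Hence $z_k=\Delta m_k+e_k$. For large $k$, substituting the first relation into the $g$-update eliminates $g$:

$$\tau_{k+1}\Delta p_k+\alpha_k(p_k+\zeta_k)+z_k+(1-\beta_k)m_k=0,\tag{S2}$$

where $\beta_k=(1-\theta_k)\frac{\tau_{k+1}-1}{\tau_k-1}$ and $\alpha_k=1-\beta_k+\theta_k(\tau_{k+1}-1)$. By (3),

$$1-\beta_k=\tfrac{c-1}k+O(k^{-2}),\qquad\alpha_k=\alpha+\tfrac{\alpha-c-1}k+O(k^{-2}),\tag{S3}$$

and $T_k\triangleq\tau_{k+1}/\alpha_k=k/c+\text{const}+O(1/k)$. We also use the standard consequence of convexity and (1):

$$\langle\zeta_k,v_k\rangle\ge\Delta L_k-\langle e_k,v_k\rangle+\tfrac1{2\ell}\|e_k\|^2.\tag{S4}$$

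**Bookkeeping.** In Section S-I, the constants $C$, the constants in $O(\cdot)$, and the meaning of "large $k$" depend only on $\alpha$, $\ell$ and $(\rho_k)$. Further dependence is shown by a subscript.

Fix a horizon $n$, and let $M$ be any number with

$$M\ge\max_{1\le k\le n}\big\{k^{q-2}\|x_k\|^2+k^q(F_k+\|m_k\|^2)\big\}.\tag{S5}$$

Set $s_k=\sqrt M\,k^{-q/2}$. Within the horizon, $\|x_k\|\le ks_k$ and $F_k\le s_k^2$. By (S1), the vectors $m_k,\zeta_k,e_k,v_k,z_k$ and $x_k-h_k$ are all $O(s_k)$. Dividing (S2) by $\alpha_k$ gives

$$T_k\Delta p_k+p_k+\zeta_k+\frac{z_k}\alpha+\frac{c-1}{\alpha k}m_k=O\Big(\frac{\|z_k\|}k+\frac{s_k}{k^2}\Big).\tag{S6}$$

We write $X_k\preceq Y_k$ if

$$\sum_{k=k_0}^{j-1}k^q(X_k-Y_k)\le Ck_0^{-1/3}M\qquad\text{for all large }k_0\text{ and all }k_0\le j\le n.$$

We call $X_k$ *negligible* if $\pm X_k\preceq0$. Terms of size $O(k^{-4/3}s_k^2)$ are negligible. By summation by parts, so is $\Delta N_k$ when $N_k=O(k^{-1/3}s_k^2)$. Hence $k^{-t}\Delta N_k$ is negligible when $N_k=O(s_k^2)$ and $t\ge1/3$ is fixed.

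Finally, let $\Delta_qX_k=(1+1/k)^qX_{k+1}-X_k$, so that $k^q\Delta_qX_k=\Delta(k^qX_k)$.

**Lemma 1.** *Let $(\alpha,\ell)$ be admissible. For large $k$ there are nonnegative $E_k,d_k,r_k$, with $\|z_k\|+a\|e_k\|\le Cr_k$, and numbers $N_k=O(s_k^2)$, such that*

$$F_k+\|m_k\|^2\le CE_k+\tfrac14\|m_{k-1}\|^2,\tag{S7}$$

$$F_{k+1}+\tfrac12\|m_{k+1}\|^2\le E_{k+1}+\Delta N_k+Cs_kr_k,\tag{S8}$$

$$\Delta_qE_k+d_k\preceq\tfrac qkF_{k+1}-\tfrac{c-1-q/2}k\|m_k\|^2+\tfrac Cks_kr_k,\tag{S9}$$

$$\tfrac\Lambda ks_kr_k\preceq d_k\quad\text{for every fixed }\Lambda>0.\tag{S10}$$

*The constant implicit in (S10) depends on $\Lambda$.*

*Proof.* First let $\alpha=\ell=1$. Take $E_k=F_k+\frac12\|m_k\|^2$, $r_k=\|z_k\|$ and $d_k=r_k^2/2$. We have

$$\langle T_k\Delta p_k+p_k,v_k\rangle\ge\langle p_{k+1},v_k\rangle\ge\Delta\phi_k,$$
$$\langle\zeta_k,v_k\rangle\ge\Delta L_k+\tfrac12\|m_{k+1}\|^2-\tfrac12\|v_k\|^2,$$
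$$\langle z_k,v_k\rangle=\tfrac12\|v_k\|^2-\tfrac12\|m_k\|^2+d_k.$$

The inner product of (S6) with $v_k$ therefore gives

$$\Delta E_k+d_k\le-\tfrac{c-1}k\|m_k\|^2+O(s_kr_k/k+s_k^2/k^2).$$

This implies (S9), because $k^{-1}\Delta\|m_k\|^2$ is negligible. Claims (S7) and (S8) are immediate, and (S10) is Young's inequality.

Now assume (4). Put $\kappa=2a/\alpha\in(0,\frac12]$ and $b=\kappa/(1+\kappa)\le\frac13$. Starting from $\bar x_1=x_1$ and $\bar\phi_1=\phi_1$, define

$$\bar x_{k+1}=b\bar x_k+(1-b)x_{k+1},\qquad\bar\phi_{k+1}=b\bar\phi_k+(1-b)\phi_{k+1},$$
$$y_k=\Delta\bar x_k,\qquad w_k=y_k-y_{k-1},\qquad u_k=\alpha m_k-y_{k-1},$$
$$r_k=\|w_k\|+\|w_{k-1}\|+\|e_k\|+\|e_{k-1}\|+\|u_k\|,$$

with $y_0=0$. Then

$$y_k=by_{k-1}+(1-b)v_k,\qquad v_k=y_k+\kappa w_k,\qquad x_k-\bar x_k=\kappa y_{k-1}.$$

Since the averages are geometric, $y_k=O(s_k)$, $r_k=O(s_k)$ and $\bar\phi_k=O(s_k^2)$. Moreover,

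$$z_k=(1+\kappa)w_k-u_k,\qquad z_k+az_{k-1}=v_k-v_{k-1}+\alpha e_{k-1},$$

so $z_k$ and $az_{k-1}$ are $O(r_k)$.

Add $a$ times (S6) at index $k-1$ to (S6) at index $k$, and divide by $\alpha$:

$$\frac{\Pi_k}\alpha+\zeta_k+(1-\kappa)e_{k-1}+\frac{v_k-v_{k-1}}{\alpha^2}+\frac{c-1}{\alpha^2k}(v_{k-1}-e_{k-1})=O\Big(\frac{r_k}k+\frac{s_k}{k^2}\Big),\tag{S11}$$

where $\Pi_k=\alpha p_{k+1}+(T_k-\alpha)\Delta p_k+a(T_{k-1}-1)\Delta p_{k-1}$. We take the inner product of (S11) with $y_k$.

*Step 1: the proximal term.* By convexity, and since $\bar\phi_k\ge\phi(\bar x_k)$, the quantities

$$A_k=\bar\phi_{k-1}-\phi_k+\langle p_k,x_k-\bar x_{k-1}\rangle,\qquad B_k=\Delta\phi_k-\langle p_k,v_k\rangle$$

are nonnegative. Their definitions give

$$\langle p_{k+1},y_k\rangle=\Delta\bar\phi_k+(1-b)A_{k+1},\qquad\langle\Delta p_k,y_k\rangle=(1-b)(A_{k+1}-bA_k+B_k).$$

The subgradient inequality at $x_{k-1}$, evaluated at $x_{k+1}$, reads $\langle\Delta p_{k-1},v_k\rangle\ge-B_{k-1}-B_k$. Consequently,

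$$\begin{aligned}\frac{\langle\Pi_k,y_k\rangle-\alpha\Delta\bar\phi_k}{1-b}\ge{}&\alpha A_{k+1}+(T_k-\alpha)(A_{k+1}-bA_k+B_k)\\&+a(T_{k-1}-1)\big(bA_k-b^2A_{k-1}-(1-b)B_{k-1}-B_k\big).\end{aligned}$$

Since $a,b\le\frac13$ and $T_k\sim k/c$, for large $k$ the right side is at least

$$\tfrac kc\big(0.9A_{k+1}-0.35A_k-0.05A_{k-1}+0.6B_k-0.4B_{k-1}\big).$$

Let $\Gamma_k=\frac{(1-b)k}{\alpha c}(0.5A_k+0.1A_{k-1}+0.5B_{k-1})\ge0$. Comparing coefficients shows that, for large $k$,

$$\langle\Pi_k,y_k\rangle/\alpha\ge\Delta\bar\phi_k+\Delta_q\Gamma_k.\tag{S12}$$

*Step 2: the loss and the inertial term.* Let $\tilde L_k=L_k-\kappa\langle\zeta_k,y_{k-1}\rangle$. By (S4) and $y_k=v_k-\kappa w_k$,

$$\big\langle\zeta_k+(1-\kappa)e_{k-1}+\alpha^{-2}(v_k-v_{k-1}),\,y_k\big\rangle\ge\Delta\tilde L_k+X_k,$$

where

$$X_k=\tfrac1{2\ell}\|e_k\|^2-\langle e_k,(1-\kappa)y_k+\kappa w_k\rangle+(1-\kappa)\langle e_{k-1},y_k\rangle+\alpha^{-2}\langle(1+\kappa)w_k-\kappa w_{k-1},y_k\rangle.$$

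Define

$$\mu_1=\tfrac{1-2\kappa}2\big(\alpha^{-2}-\ell(1-2\kappa)\big),\qquad\mu_2=\tfrac\kappa2\big(\alpha^{-2}-\ell(1-\kappa)\big).$$

Since $1-\kappa=(2-\alpha)/\alpha$ and $1-2\kappa=(4-3\alpha)/\alpha$, condition (4) gives $\mu_2>0$ and $\mu_1\ge0$. This is where the threshold $4/3$ arises. Put

$$S_k=\tfrac1{2\ell}\|e_k-\ell\kappa w_k\|^2-(1-\kappa)\langle e_k,y_k\rangle+\alpha^{-2}\big(\tfrac12\|y_k\|^2+\kappa\langle w_k,y_k\rangle\big)+\mu_2\|w_k\|^2,$$

$$d_k=\tfrac1{2\ell}\|e_{k-1}+\ell(1-\kappa)w_k-\ell\kappa w_{k-1}\|^2+\mu_1\|w_k\|^2+\mu_2\|w_k-w_{k-1}\|^2.$$

Expanding, with $y_{k-1}=y_k-w_k$ and $\mu_1+2\mu_2=\frac1{2\alpha^2}-\frac\ell2(\kappa^2+(1-\kappa)^2)$, gives two identities:

$$X_k=S_k-S_{k-1}+d_k,\tag{S13}$$

$$S_k-\tfrac{\ell\kappa^2}2\|y_k\|^2=\tfrac1{2\ell}\|e_k-\ell\kappa w_k-\ell(1-\kappa)y_k\|^2+(\mu_1+\mu_2)\|y_k\|^2+\mu_2\|y_k+w_k\|^2.\tag{S14}$$

*Step 3: the energy.* Let

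$$\Phi_k=\bar\phi_k+\tilde L_k+S_{k-1}=O(s_k^2),\qquad E_k=\Phi_k+\Gamma_k.$$

By (1), $\tilde L_k\ge L(\bar x_k)-\frac{\ell\kappa^2}2\|y_{k-1}\|^2$. Thus (S14) yields

$$E_k\ge(1-b)\phi_k+L(\bar x_k)+C^{-1}\big(\|y_{k-1}\|^2+\|w_{k-1}\|^2\big).$$

We also have $L_k\le2L(\bar x_k)+\ell\kappa^2\|y_{k-1}\|^2$ and $\|m_k\|^2\le C\|v_{k-1}\|^2+\frac29\|m_{k-1}\|^2$. This proves (S7).

Both $y_k$ and $v_{k-1}-e_{k-1}$ equal $\alpha m_k+O(r_k)$. Hence (S11)–(S13) give

$$\Delta\Phi_k+\Delta_q\Gamma_k+d_k\le-\tfrac{c-1}k\|m_k\|^2+O(s_kr_k/k+s_k^2/k^2).\tag{S15}$$

Furthermore,

$$\bar\phi_{k+1}=\phi_{k+1}-\kappa\Delta\bar\phi_k,\qquad\langle\zeta_{k+1},y_k\rangle=\Delta L_k+O(s_kr_k),\qquad S_k=\tfrac12\|m_k\|^2+O(s_kr_k).$$

Therefore

$$\Phi_{k+1}=F_{k+1}+\tfrac12\|m_k\|^2-\kappa\Delta(\bar\phi_k+L_k)+O(s_kr_k).\tag{S16}$$

This proves (S8) with $N_k=\frac12\|m_k\|^2+\kappa(\bar\phi_k+L_k)$. Since $\Delta_q\Phi_k=\Delta\Phi_k+\frac qk\Phi_{k+1}+O(s_k^2/k^2)$, relations (S15) and (S16) also prove (S9).

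*Step 4: controlling $r_k$.* At $\alpha=4/3$ we have $\mu_1=0$, so $d_k$ does not bound $r_k^2$ pointwise. We use instead

$$\|w_k\|^2=\Delta\langle y_{k-1},w_{k-1}\rangle-\langle y_{k-1},w_k-w_{k-1}\rangle\le\Delta\langle y_{k-1},w_{k-1}\rangle+Cs_k\sqrt{d_k},$$
$$\|w_{k-1}\|^2+\|e_{k-1}\|^2\le C(\|w_k\|^2+d_k),\qquad\|e_k\|^2=\|e_{k-1}\|^2+\Delta\|e_{k-1}\|^2,$$
$$\tfrac23\|u_k\|^2\le-\Delta\|u_k\|^2+3\|w_k\|^2+6\|e_k\|^2.$$

The last line follows from $u_{k+1}=-au_k+3aw_k-\alpha e_k$. After multiplication by $k^{-2/3}$, every difference term is negligible. Thus

$$k^{-2/3}r_k^2\preceq Ck^{-2/3}\big(d_k+s_k\sqrt{d_k}\big)\le d_k+Ck^{-4/3}s_k^2$$

for large $k$. Since $\Lambda s_kr_k/k\le k^{-2/3}r_k^2+\Lambda^2k^{-4/3}s_k^2$, (S10) follows. ∎

**Lemma 2.** *Let $J_k=\langle p_k,x_k\rangle-\phi_k\ge0$ and*

$$U_k=\frac{T_k-1}kJ_k+\frac{\langle m_k,x_k\rangle}{\alpha k}+\frac{c-q}{2\alpha^2k^2}\|h_k\|^2.$$

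*Then $\Delta_qU_k\preceq\frac1k(\|m_k\|^2-F_{k+1})+\frac Cks_kr_k$.*

*Proof.* Take the inner product of (S6) with $x_{k+1}/k$, writing $z_k=\Delta m_k+e_k$. The right side contributes $O(s_kr_k/k+s_k^2/k^2)$.

Convexity gives $\langle\Delta p_k,x_{k+1}\rangle\ge\Delta J_k$. Hence

$$\tfrac1k\langle T_k\Delta p_k+p_k,x_{k+1}\rangle\ge\tfrac1k\big(\phi_{k+1}+T_kJ_{k+1}-(T_k-1)J_k\big)\ge\tfrac1k\phi_{k+1}+\Delta_q\Big(\tfrac{T_k-1}kJ_k\Big).$$

The second inequality holds for large $k$, because $(1+1/k)^{q-1}(T_{k+1}-1)-T_k\to q/c-1<0$.

Next, $\zeta_k+e_k/\alpha=(\zeta_{k+1}+a\zeta_k)/\alpha$. Convexity gives $\langle\zeta_{k+1},x_{k+1}\rangle\ge L_{k+1}$ and $\langle\zeta_k,x_{k+1}\rangle\ge L_{k+1}-\langle e_k,v_k\rangle$. Thus

$$\langle\zeta_k+e_k/\alpha,x_{k+1}\rangle\ge L_{k+1}-Cs_kr_k.$$

Up to negligible terms, what remains of the left side is

$$\frac{\langle\Delta m_k,x_{k+1}\rangle}{\alpha k}+\frac{(c-1)\langle m_k,x_k\rangle}{\alpha k^2}.\tag{S17}$$

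Again up to negligible terms,

$$\Delta_q\frac{\langle m_k,x_k\rangle}{\alpha k}=\frac{\langle\Delta m_k,x_{k+1}\rangle+\langle m_k,v_k\rangle}{\alpha k}+\frac{(q-1)\langle m_k,x_k\rangle}{\alpha k^2}.$$

Since $q\le2$, we have $\Delta_q(\|h_k\|^2/k^2)\le k^{-2}\Delta\|h_k\|^2$, and

$$\Delta\|h_k\|^2=2\alpha\langle m_k,x_k\rangle+O(s_k^2).\tag{S18}$$

So $\Delta_q$ of the last two terms of $U_k$ is at most (S17) plus $\langle m_k,v_k\rangle/(\alpha k)$, up to negligible terms. Finally, $\langle m_k,v_k\rangle/\alpha=\|m_k\|^2+O(s_kr_k)$. Combining these estimates proves the lemma. ∎

### B. Main results

**Proof of Theorem 1.** Let $V_k=k^q(E_k+qU_k)$. Add $q$ times Lemma 2 to (S9). Using $3q/2\le c-1$ and (S10), we obtain

$$V_j+\tfrac12\sum_{k=k_0}^{j-1}k^qd_k\le V_{k_0}+Ck_0^{-1/3}M\qquad(k_0\le j\le n).\tag{S19}$$

Take $M$ equal to the maximum in (S5). The gradient and the proximal maps are Lipschitz and vanish at $0$, and $F_k\le\langle p_k+\zeta_k,x_k\rangle$. Hence $V_{k_0}$, $\|h_{k_0}\|^2$ and the terms of (S5) with $k\le k_0$ are at most $C_{k_0}R^2$. Put

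$$Z=C_{k_0}R^2+Ck_0^{-1/3}M,$$

so that $V_k\le Z$ for $k_0\le k\le n$.

Drop the nonnegative terms $E_k$ and $J_k$ from $V_k$ and apply (S18). This gives

$$\|h_{k+1}\|^2\le\Big(1-\frac{c-q}k\Big)\|h_k\|^2+CZk^{1-q}.$$

By induction, $\|h_k\|^2\le CZk^{2-q}$, and so $\|x_k\|^2\le CZk^{2-q}$. Returning to $V_k\le Z$, we get

$$k^qE_k\le Z+Ck^{q-1}\|m_k\|\|x_k\|\le Z+C\sqrt{MZ}.$$

With (S7), these bounds imply $M\le CZ+C\sqrt{MZ}+M/2$. Hence $M\le CZ$, where $C$ does not depend on $k_0$ or $n$.

Now fix $k_0$ large enough to absorb the term $k_0^{-1/3}M$ of $Z$ into the left side. Then $M\le CR^2$ for every $n$. ∎

**Proof of Theorem 2.** Here $q=2$. By the previous proof we may take $M=CR^2$ for all horizons. Since $V_j\ge-CR^2$, (S19) gives $\sum_jj^2d_j\le CR^2$. Then (S10) yields, for every $\Lambda$,

$$\sum_{j\ge k}js_jr_j\le\big(C/\Lambda+C_\Lambda k^{-1/3}\big)R^2.\tag{S20}$$

This tail is therefore $o(1)R^2$ as $k\to\infty$, uniformly over all problems.

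Assume $F_0<\infty$, since otherwise there is nothing to prove. We claim that for each fixed $k$, the quantities

$$\|h_k-x_0\|,\quad\|g_k\|,\quad\|x_k-x_0\|,\quad\|p_k\|,\quad\|\zeta_k\|,\quad\sqrt{F_k}$$

are at most $C_k\sqrt{F_0}$. This follows by induction from $\|\zeta_0\|^2\le2\ell F_0$. Indeed, the input of the $k$th proximal step is within $C_k\sqrt{F_0}$ of $x_0$. Comparing the proximal objective at $x_k$ and at $x_0$ bounds $\phi_k$, $p_k$ and $x_k-x_0$. Smoothness and (2) bound the rest.

Consequently,

$$V_{k_0}\le\tfrac{c-2}{\alpha^2}R^2+C_{k_0}\big(F_0+R\sqrt{F_0}\big).$$

Choose $k_0$ large in (S19) and apply Young's inequality. For all $j\ge k_0$,

$$V_j\le\Big(\frac{c-2}{\alpha^2}+\frac\delta2\Big)R^2+C_\delta F_0.\tag{S21}$$

Since $c\ge4$ and $x_j-h_j=O(R/j)$, completing the square gives $2U_j\ge-\frac12\|m_j\|^2-CR^2/j^3$. By (S8),

$$F_{j+1}\le\frac{V_{j+1}}{(j+1)^2}+\Delta N_j+Cs_jr_j+\frac{CR^2}{j^3}.$$

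Average this over $k\le j<k+\lceil\delta k\rceil$. By telescoping and (S20), the last three terms contribute $o(1)R^2/k^2$. Together with (S21), this proves (5).

For sharpness, take $\phi=0$ on $\mathbb R$, and let $\eta_k$ be the output of (2) from $x_0=0$ when every gradient equals $1$. By (S1), $m_k=-\tau_k$, so

$$\eta_0=0,\qquad\eta_1=-\tau_1,\qquad\Delta\eta_k=-\tau_{k+1}-a\tau_k<0\quad(k\ge1).\tag{S22}$$

For $c=4$ this gives $\eta_k\sim-\alpha^2k^2/8$. Start at $x_0=1$ on the Huber function with unit curvature and slope $4/(\alpha k)^2$. For small $\delta$ and large $k$, the iterates up to the end of the window stay in the linear region. Those in the window equal $\frac12-O(\delta)+o(1)$. The left side of (5) is then $(2/\alpha^2-O(\delta)+o(1))/k^2$, while $R=1$ and $F_0\to0$. ∎

**Proof of Corollary 1.** Let $R_0=\|x_{\rm init}-\hat x\|$. The proximal gradient steps do not increase the distance to $\hat x$, and they reduce the error to at most $L_0R_0^2/(2N)$ [3]. The stated sequence has $c=4$. By convexity and (5), the output has error at most

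$$\Big(\frac9{8\ell}+\delta+\frac{C_\delta}{2N}\Big)\frac{L_0R_0^2}{k^2},$$

where $n/k\to1+\delta$. Choose $\ell$ close to $9/8$, then $\delta$ small, then $N$ large. ∎

## S-II. Lower bounds

### A. Preliminaries

Let $\phi=0$ and $D=I$. A *formal trajectory* $(x_k,\zeta_k)_{k\ge0}$ in a Hilbert space $H$ is obtained by running (2) with arbitrary vectors $\zeta_k$ in place of the gradients. It satisfies (S1) and (S2) with $p_k=0$.

Given numbers $\chi_k$, set $\sigma_k=x_k-\zeta_k$, add an index $*$ with $\sigma_*=\zeta_*=0$ and $\chi_*=0$, and define

$$Q_{ij}=\chi_i-\chi_j-\langle\sigma_j,\zeta_i-\zeta_j\rangle.$$

The next lemma uses standard convex interpolation [17], [18]. One extra coordinate handles the initialization, as it does in [11, Cor. 4.8].

**Lemma 3.** *Assume one of the following.*

*(a) $Q_{ij}<0$ for only finitely many pairs.*

*(b) $\alpha\le4/3$, $\inf Q_{ij}>-\infty$, and for some $N$ we have $Q_{ij}\ge0$ whenever neither index lies in $\{0,\dots,N\}$.*

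*Then there is a convex $L$ on $H\times\mathbb R$, with $1$-Lipschitz gradient and minimum $L(0)=0$, and a run of (2) whose $k$th value is at least $Q_{*k}+\frac12\|\zeta_k\|^2$.*

*Proof.* Let $t_k$ be the iterates of (2) on the scalar loss $\lambda t^2/2$, with $t_0=1$, and put $t_*=0$. Each $t_k$ is a polynomial $1+\eta_k\lambda+\cdots$ in $\lambda$, and the $\eta_k$ are distinct by (S22). We can thus choose $\lambda\in(0,1)$, outside a countable set, so that the $t_k$ are distinct and nonzero. In case (b), Theorem 1 gives $t_k\to0$, so $\inf_{j\ne i}|t_i-t_j|>0$ for each $i\le N$.

Append the coordinate $\Lambda t_k$ to $x_k$ and $\Lambda\lambda t_k$ to $\zeta_k$, and add $\frac12\Lambda^2\lambda(1-\lambda)t_k^2$ to $\chi_k$. The result is a formal trajectory in which each $Q_{ij}$ has increased by

$$\tfrac12\Lambda^2\lambda(1-\lambda)(t_i-t_j)^2.$$

In either case, all $Q_{ij}$ are nonnegative once $\Lambda$ is large.

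For the enlarged data, let $\chi(\zeta)=\sup_j\{\chi_j+\langle\sigma_j,\zeta-\zeta_j\rangle\}$. This function is closed, proper and convex, with $\chi(\zeta_j)=\chi_j$ and $\sigma_j\in\partial\chi(\zeta_j)$. The conjugate $L=(\chi+\frac12\|\cdot\|^2)^*$ has a $1$-Lipschitz gradient. It satisfies $\nabla L(x_j)=\zeta_j$ and $L(x_j)=Q_{*j}+\frac12\|\zeta_j\|^2$ for every index, including $x_*=0$. By induction, (2) reproduces the trajectory. ∎

### B. Divergence above 4/3

**Proof of Theorem 3.** Identify $\mathbb R^2$ with $\mathbb C$. Take $x_0=0$ and $\zeta_k=\xi^k$, where $|\xi|>1$ and $\arg\xi=\omega=2\pi/P$ for an integer $P\ge3$.

The sequence $G_k=\tau_kg_k\xi^{-k}$ satisfies $\xi G_{k+1}=(1+o(1))G_k+\alpha+o(1)$. Hence $G_k\to\alpha/(\xi-1)$. By (S1), $h_k\xi^{-k}\to-\alpha(\xi+a)/(\xi-1)^2$. Since $x_k=h_k-(\tau_k-1)g_k$,

$$\sigma_k\xi^{-k}\to Y\triangleq-\frac{\alpha(2\xi+\alpha-2)}{(\xi-1)^2}-1.$$

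Let $\delta=\operatorname{Re}Y-|\operatorname{Im}Y|\cot(\omega/2)$. At $|\xi|=1$, direct calculation gives

$$(2-2\cos\omega)\,\delta=\alpha^2-2+2(\alpha-1)^2\cos\omega.$$

The right side tends to $\alpha(3\alpha-4)>0$ as $\omega\to0$. Choose $P$ large, and then $|\xi|>1$ close to $1$, so that $\delta>0$.

Set $\chi_k=\frac12\operatorname{Re}Y\,|\xi|^{2k}$, so that $Q_{k*}\ge0$. For $j\ne*$, let $t=\zeta_i/\zeta_j$. Either $t=0$ or its argument is a multiple of $\omega$. In both cases,

$$|\operatorname{Im}t|\le\tfrac12\cot(\omega/2)\,|t-1|^2.$$

If $\sigma_j$ were exactly $Y\zeta_j$, then $Q_{ij}$ would equal

$$|\zeta_j|^2\big(\tfrac12\operatorname{Re}Y\,|t-1|^2-\operatorname{Im}Y\operatorname{Im}t\big)\ge\tfrac\delta2|\zeta_i-\zeta_j|^2.$$

Therefore

$$Q_{ij}\ge|\zeta_i-\zeta_j|\big(\tfrac\delta2|\zeta_i-\zeta_j|-|\sigma_j-Y\zeta_j|\big).$$

For $i\ne j$ we have $|\zeta_i-\zeta_j|\ge(1-|\xi|^{-1})\max\{|\zeta_i|,|\zeta_j|\}$, while $|\sigma_j-Y\zeta_j|=o(|\zeta_j|)$. So only finitely many $Q_{ij}$ are negative. Lemma 3(a) gives a run with error at least $\frac12|\xi|^{2k}$ for large $k$. ∎

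### C. Sharpness of the exponent

We use a mixture of spirals whose rotation slows down. Mixtures with constant frequencies appear in [11], which credits Pokutta and Stellato for their use with Nesterov's method.

**Proof of Theorem 4.** Choose $\gamma$ with $q<2\gamma<\min\{q',2\}$. Then $\frac12<\gamma<1$, and

$$\epsilon\triangleq\tfrac32-\tfrac{c-1}{2\gamma}\in(0,1).$$

Let $H=L^2([1,2];\mathbb C)$, with its real inner product and variable $\nu$. For $k\ge1$, put

$$\omega_k=k^{-\gamma},\qquad\vartheta_k=\sum_{l<k}\omega_l,\qquad h_k(\nu)=e^{\mathrm i\nu\vartheta_k},\qquad m_k=\Delta h_k/\alpha.$$

Start with $x_0=h_1$ and $\zeta_0=0$, and define $\zeta_k=-m_k-(\tau_k-1)g_k$ recursively. This is a formal trajectory with the prescribed $h_k$, and $\sigma_k=h_k+m_k$.

*Asymptotics.* Since $\Delta\omega_k=o(\omega_k^2)$ and $\Delta^2\omega_k=o(\omega_k^3)$,

$$\Delta^jh_k=\omega_k^j\big((\mathrm i\nu)^jh_k+o(1)\big)\qquad(j=1,2,3).$$

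Equation (S2) becomes

$$\zeta_{k+1}+(\alpha_k-1)\zeta_k=f_k\triangleq-\Delta m_k-(1-\beta_k)m_k.$$

By (S3), $f_k=\omega_k^2(\nu^2h_k/\alpha+o(1))$ and $\Delta f_k=\omega_k^3(\mathrm i\nu^3h_k/\alpha+o(1))$.

The recursion is eventually a contraction, because $\alpha_k-1\to a\le\frac13$. So is the differenced recursion for $e_k$, whose forcing is $\Delta f_k-(\Delta\alpha_k)\zeta_k=\Delta f_k+o(\omega_k^3)$. Since $\Delta h_k\to0$ and $\omega_{k+1}/\omega_k\to1$, it follows that

$$\zeta_k=\frac{\omega_k^2}{\alpha^2}\big(\nu^2h_k+o(1)\big),\qquad e_k=\frac{\omega_k^3}{\alpha^2}\big(\mathrm i\nu^3h_k+o(1)\big),\qquad\Delta\sigma_k=\omega_k\big(\mathrm i\nu h_k+o(1)\big).\tag{S23}$$

In particular, $\langle\sigma_k,\zeta_k\rangle\sim\|m_k\|^2\sim\frac7{3\alpha^2}k^{-2\gamma}$.

We also have $\alpha\zeta_l=f_l+O(\omega_l^3)$ and $\Delta\sigma_l=\alpha m_l+O(\omega_l^2)$. Hence

$$\tfrac12\langle\Delta\sigma_l,\zeta_l+\zeta_{l+1}\rangle=-\tfrac12\Delta\|m_l\|^2-\tfrac{c-1}l\|m_l\|^2+O(\omega_l^4).$$

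Because $\gamma>\frac12$, we have $\sum_{l\ge k}\omega_l^4=o(\omega_k^2)$. Thus

$$\chi_k\triangleq\langle\sigma_k,\zeta_k\rangle+\tfrac12\sum_{l\ge k}\langle\Delta\sigma_l,\zeta_l+\zeta_{l+1}\rangle$$

is well defined, and

$$Q_{k*}=\chi_k\sim\epsilon\|m_k\|^2,\qquad Q_{*k}\sim(1-\epsilon)\|m_k\|^2.\tag{S24}$$

All the data are bounded, so $\inf Q_{ij}>-\infty$. It remains to show that $Q_{ij}\ge0$ when both indices are large.

*Distant pairs.* By (S23),

$$\langle\sigma_j,\zeta_i\rangle=\frac{\omega_i^2}{\alpha^2}\Big(\int_1^2\nu^2\cos\big(\nu(\vartheta_i-\vartheta_j)\big)\,d\nu+o(1)\Big)$$

as $\min\{i,j\}\to\infty$. By the Riemann–Lebesgue lemma and (S24), there is $\Theta$ such that this is at most $\chi_i$ whenever $|\vartheta_i-\vartheta_j|\ge\Theta$ and both indices are large. For those pairs,

$$Q_{ij}=\chi_i-\langle\sigma_j,\zeta_i\rangle+Q_{*j}\ge0.$$

*Nearby pairs.* Suppose $0<|\vartheta_i-\vartheta_j|\le\Theta$, and let $\mathcal I=\{l:\min\{i,j\}\le l<\max\{i,j\}\}$. Then $\omega_l/\omega_j\to1$ uniformly on $\mathcal I$. The definition of $\chi_k$ gives $\Delta\chi_l=\frac12\langle\sigma_l+\sigma_{l+1},e_l\rangle$. For $i>j$, therefore,

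$$Q_{ij}=\sum_{l,l'\in\mathcal I,\ l'<l}\langle\Delta\sigma_{l'},e_l\rangle+\tfrac12\sum_{l\in\mathcal I}\langle\Delta\sigma_l,e_l\rangle.$$

For $i<j$, the same formula holds with $l'>l$. In both cases, (S23) gives

$$\frac{2\alpha^2Q_{ij}}{\omega_j^4|\mathcal I|^2}=\int_1^2\nu^4\Big|\frac1{|\mathcal I|}\sum_{l\in\mathcal I}e^{\mathrm i\nu\vartheta_l}\Big|^2d\nu+o(1)=\int_1^2\nu^4\operatorname{sinc}^2\!\Big(\frac{\nu(\vartheta_i-\vartheta_j)}2\Big)d\nu+o(1),$$

uniformly over these pairs, where $\operatorname{sinc}t=(\sin t)/t$. The last integral is a continuous positive function of $\vartheta_i-\vartheta_j\in[-\Theta,\Theta]$. Hence $Q_{ij}>0$ when both indices are large.

Lemma 3(b) and (S24) now give a run whose error is eventually at least a positive multiple of $k^{-2\gamma}$. Since $2\gamma<q'$, the theorem follows. ∎
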